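# A SHORT PROOF OF MINIMAX-OPTIMAL EPISODE-WISE SAFE EXPLORATION IN TABULAR CMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a learner in a tabular constrained Markov decision process that must meet an expected-cost budget in each of $K$ episodes and is given a baseline with slack $\kappa$. Anonymous (2026) proved that the algorithm TRAPEZE does so with regret $\widetilde O((1+H/\kappa)(\sqrt{SAH^3K}+SAH^2))$. We give a short, self-contained proof of this theorem for all $K$ and $\kappa$. The idea is to measure Bellman errors against the exponential Bellman operator. These errors concentrate by Markov's inequality and telescope along a trajectory, so no sum of variances has to be bounded. The argument also shows that a simpler planner suffices, with pseudo-counts and one linear program in place of Bernstein bonuses, deficit routing, and dual iterations. We prove the guarantee both for this planner and for TRAPEZE itself.

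## 1 INTRODUCTION

In a constrained Markov decision process (CMDP), a policy is feasible when its expected total cost is within a budget (Altman, 1999). Episode-wise safe exploration asks a learner to approach the best feasible reward while deploying only feasible policies. The learner starts with one baseline policy whose cost is $\kappa$ below the budget.

Anonymous (2026) determined the minimax regret of this problem up to logarithms. With $S$ states, $A$ actions, horizon $H$, and $K$ episodes, it is $\min\{HK,(1+H/\kappa)\sqrt{SAH^3K}\}$. When all costs vanish, their upper bound gives the optimal unconstrained rate for every $K$, which was first obtained by Zhang et al. (2024). A self-contained proof must therefore handle the dependence between estimated values and the transitions used to estimate them.

Much of the existing proof is spent on variances. Bernstein's inequality bounds each model error through the variance of an estimated value function. These variances sum to the right order along the trajectory of one policy, but the learner plays mixtures. The proof must therefore track how often each value function meets each block of data. It then closes recursions among true variances, empirical variances, and bonuses.

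We replace the mean $\mathbb E X$ in the Bellman error by
$$\eta^{-1}\log\mathbb E\,e^{\eta X}$$
for one small fixed $\eta$. A sample centered at this quantity has exponential moment exactly one, whatever its variance. We may then take the worst value function separately at each block, without regard to the policy it came from. Composing the operator over $H$ stages gives an exponential moment of the whole return. Returning to ordinary expectations therefore costs only $\eta$ per episode, once returns are scaled to $[0,1]$.

**Contributions.**

- We prove the safe minimax upper bound (theorem 2) from four short lemmas. None of them involves a variance, and no regret bound or lemma from earlier reinforcement learning work is assumed.
- We give a planner that adds fictitious high-payoff samples to each empirical transition and solves a linear program. Its analysis uses only Markov's, Jensen's, and Hoeffding's inequalities and the minimax theorem for matrix games.
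- Three of the four lemmas also apply to the unmodified TRAPEZE planner. Appendix D checks their hypotheses and obtains Theorem 2 of Anonymous (2026) as stated there.

## 2 RELATED WORK

**Episode-wise safety.** Liu et al. (2021), Bura et al. (2022), and Yu et al. (2025) obtained safe algorithms whose regret exceeds the minimax rate by at least $\sqrt S$. The only proof of the optimal rate known to us is that of Anonymous (2026). We keep their outer loop, including the certification of a frozen candidate from its own returns, and our lemma 6 condenses their transfer argument. Zuo and Stradi (2026) likewise charge baseline episodes to uncertainty along executed trajectories. Table 1 compares the two proofs.

**Profiles and scalarization.** Disjoint doubling blocks and the union bound over profiles are due to Zhang et al. (2024). Liu et al. (2025) and Anonymous (2026) brought them to CMDPs. Lemma 5 is this idea in exponential-moment form. Combining scalar best responses through a game is also known (Syed and Schapire, 2007). Ghosh et al. (2024) and Zhou (2026) compare optimistic values with a feasible policy within each episode, without a Slater bound on the multiplier.

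**Simple exploration rules.** Fictitious transitions to a rewarding state appear in Szita and Lőrincz (2008) and Tiapkin et al. (2022). The closest analysis to our lemma 3 is that of Lee and Oh (2025). They use Freedman's inequality with a fixed parameter, a bonus proportional to $1/n$, and values that are only nearly optimistic. Their bound has an additive term quadratic in $S$, as do the recent bounds of Cassel and Rosenberg (2026) and Zamir et al. (2026). Theorem 2 does not allow such a term.

**Exponential utility.** The exponential Bellman equation comes from risk-sensitive control (Howard and Matheson, 1972; Fei et al., 2021). O'Donoghue (2021) applies exponential utility to posterior uncertainty to bound Bayesian regret. Here it appears only in the analysis.

Table 1: The supporting results in the two proofs. Numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | This proof, with the planner of section 4.3 |
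|---|---|---|
| Optimism | monotone Bernstein bonus (3, 13, 14) | Markov's inequality (lemma 3) |
| Separating reward and cost | routing, dual descent, multiplier bound (4, 7, 10, 11) | minimax theorem (lemma 3) |
| Summing errors | variance and bonus recursions (6, 18–22) | one telescoping sum (lemma 4) |
| Reusing data | weighted convexified profiles (5, 16, 17) | one exponential moment (lemma 5) |
| Safe deployment | certificate and thinning (8, 23, 24) | same method (lemma 6) |

## 3 PROBLEM FORMULATION

An episode starts from a known distribution $p$ and lasts $H$ stages. A *cell* is a triple $x=(s,a,h)$. Each visit to $x$ yields a fresh sample $\omega=(R,C,S')$, consisting of a reward and a cost in $[0,1]$ and a next state. Its law is unknown, and its coordinates may be dependent. We write $\mathbb E_x$ for expectation over this sample and $\mathbb E^\pi$ for expectation over a fresh trajectory $(x_h,\omega_h)_{h\le H}$ of a policy $\pi$. A mixture of policies draws one component at the start of the episode.

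We scale returns to $[0,1]$. A *signal* is a function $g$ from samples to $[0,1/H]$. Its return is $G=\sum_h g(\omega_h)$, and its value is $v_g(\pi)=\mathbb E^\pi G$. The reward and utility signals are
$$r(\omega)=R/H,\qquad d(\omega)=(1-C)/H.$$
For a function $W$ on states, $g+W$ denotes the function $\omega\mapsto g(\omega)+W(S')$.

Given a budget $b\in(0,H)$, put $\tau=1-b/H$. A policy is *feasible* if its expected total cost is at most $b$, that is, if $v_d(\pi)\ge\tau$.

**Assumption 1 (Safe baseline).** *The learner is given a policy $\pi_0$ and its expected total cost $b-\kappa$, where $\kappa>0$.*

Thus $v_d(\pi_0)=\tau+\gamma$, where $\gamma=\kappa/H\in(0,1)$. Let $\pi^\star$ maximize $v_r$ among feasible policies, with value $v^\star$. We take $\pi^\star$ to be randomized Markov. This loses nothing, because replacing a policy by its conditional action probabilities given $(s,h)$ preserves the probability of visiting each cell.

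In episode $k$, the learner chooses a policy $\mu_k$ from the history $\mathcal H_{k-1}$. In the original units,
$$\mathrm{Regret}(K)=H\sum_{k=1}^K\big(v^\star-v_r(\mu_k)\big).$$
The symbol $\lesssim$ hides universal constants only, and $[y]_+=\max\{y,0\}$.

## 4 ALGORITHM AND DATA FLOW

### 4.1 OVERVIEW

A planner turns stored data into a mixture $\rho_k$, called the *candidate*. The learner executes it with a probability small enough to ensure feasibility.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. If $k=1$ or the installed blocks have changed, start a new *segment* and compute a candidate $\rho_k$. Otherwise keep $\rho_k=\rho_{k-1}$.
> 2. Compute $\alpha_k$ from (4) and draw $Z_k\sim\mathrm{Ber}(\alpha_k)$.
> 3. If $Z_k=1$, execute $\rho_k$ and store its samples. Otherwise execute $\pi_0$ and store nothing.

The deployed policy is $\mu_k=\alpha_k\rho_k+(1-\alpha_k)\pi_0$. For a confidence level $\delta\in(0,1)$, set
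$$D=SAH,\qquad L=\log\frac{6DK}{\delta},\qquad \eta=\min\Big\{1,L\sqrt{D/K}\Big\},\qquad m=\frac L\eta .$$
Note that $1/K\le\eta\le1\le m$.

### 4.2 TAPES AND DOUBLING BLOCKS

For the analysis, give each cell an independent *tape* of i.i.d. samples drawn in advance. The $i$th candidate visit to the cell reads entry $i$. This does not change the law of the interaction.

Cut each tape into consecutive *blocks* of sizes $0,1,2,4,\dots$, with *levels* $0,1,2,3,\dots$. Write $n_q$ for the size of block $q$. At the start of an episode, the last fully read block of each cell is *installed*. After $N$ candidate visits, its level is $\lfloor\log_2(N+1)\rfloor$. Let $\ell_k$ be the vector of installed levels in episode $k$.

An episode visits each cell at most once. Hence the cell of block $q$ receives at most $\max\{1,2n_q\}$ candidate visits while $q$ is installed. Only
$$M=D(1+\lfloor\log_2K\rfloor)\le\min\{DK,\,2DL\}$$
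blocks can ever be installed, and we ignore the others. There are also at most $M$ segments. The choice of $\eta$ gives
$$\eta K+Mm\ \lesssim\ \mathsf B:=L\sqrt{DK}+DL^2. \tag{1}$$

### 4.3 PLANNING WITH PSEUDO-COUNTS

To each installed block, add fictitious samples of total weight $m$ that end the episode with payoff $2$. For a Markov policy $\pi$ and a signal $g$, the values in this model are given by $\widetilde V^\pi_{g,H+1}=0$ and
$$\widetilde Q_g^\pi(x)=\frac{2m+\sum_{\omega\in q}(g+\widetilde V^\pi_{g,h+1})(\omega)}{m+n_q},\qquad \widetilde V^\pi_{g,h}(s)=\sum_a\pi_h(a\mid s)\,\widetilde Q^\pi_g(s,a,h), \tag{2}$$
where $q$ is installed at $x=(s,a,h)$. By induction, stage-$h$ values lie between $0$ and $2+(H-h+1)/H\le3$. Put $\widetilde v_g(\pi)=\mathbb E_{s\sim p}\widetilde V^\pi_{g,1}(s)$, and extend $\widetilde v_g$ linearly to mixtures.

For each $\theta\in\{0,1/K,\dots,1\}$, compute by backward induction a deterministic policy $\pi^\theta$ that is optimal in this model for the signal $\theta r+(1-\theta)d$. Break ties by a fixed order on actions. Since (2) is affine in $g$, this policy maximizes $\theta\widetilde v_r+(1-\theta)\widetilde v_d$ over Markov policies.

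The candidate is a solution, chosen by a fixed rule, of the following linear program over mixtures $\rho$ of the policies $\pi^\theta$:
$$\text{maximize }\ \widetilde v_r(\rho)\quad\text{subject to}\quad\widetilde v_d(\rho)\ge\tau-4\eta. \tag{3}$$
If the program is infeasible, use the uniform mixture.

### 4.4 CERTIFICATION AND DEPLOYMENT

Suppose episode $k$ lies in segment $\nu$, and the candidate has already been executed $j$ times in that segment. Let $\bar d_k$ be the mean utility return of these executions, and let
$$\beta_k=\min\Big\{1,\sqrt{2\log\big(12(\nu+1)^2(j+1)^2/\delta\big)/j}\Big\}.$$
For $j=0$, use $\bar d_k=0$ and $\beta_k=1$. Define
$$u_k=\big[\tau-[\bar d_k-\beta_k]_+\big]_+,\qquad \alpha_k=\frac{\gamma}{\gamma+u_k}. \tag{4}$$
This is the deployment rule of TRAPEZE at confidence $\delta/3$, written in our units.

## 5 ANALYSIS

### 5.1 MAIN GUARANTEE

**Theorem 2 (Safe minimax regret).** *Let assumption 1 hold, and let $K\ge1$ and $\delta\in(0,1)$. Run algorithm 1 with either the planner of section 4.3 or the TRAPEZE planner restated in appendix D. With probability at least $1-\delta$, all of $\mu_1,\dots,\mu_K$ are feasible and*
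$$\mathrm{Regret}(K)\ \lesssim\ \frac H\kappa\Big(L\sqrt{SAH^3K}+SAH^2L^2\Big).$$

With the second planner, algorithm 1 is TRAPEZE. Feasibility makes each term of the regret nonnegative, so the bound also holds for the sum of positive parts. The matching lower bound is a separate result (Anonymous, 2026, Theorem 9), which we neither use nor reprove.

The proof shows that the candidate looks good in the model, that the model rarely overrates it by much, and that safe deployment costs one factor of $1/\gamma$.

### 5.2 NEAR-OPTIMISM

**Lemma 3 (Near-optimism in both coordinates).** *With probability at least $1-\delta/3$, every candidate computed in section 4.3 satisfies, in its own model,*
$$\widetilde v_r(\rho_k)\ge v^\star-4\eta,\qquad \widetilde v_d(\rho_k)\ge\tau-4\eta .$$

The fictitious samples keep the model value of $\pi^\star$ above its risk-averse exponential value, which is within $\eta$ of its mean. Appendix A gives the proof.

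### 5.3 EXPONENTIAL RESIDUALS AND PROFILES

For a bounded function $X$ of a sample, define
$$\mathcal T_xX=\eta^{-1}\log\mathbb E_xe^{\eta X},\qquad\text{so that}\qquad\mathbb E_x\,e^{\eta(X-\mathcal T_xX)}=1. \tag{5}$$

An *estimate* $(\pi,g,Q)$ consists of a deterministic Markov policy, a signal, and a table $Q$ from cells to $[0,3]$. Its state values are $W_h(s)=Q(s,\pi_h(s),h)$, with $W_{H+1}=0$. Its *residual* at $x=(s,a,h)$ is
$$\Delta(x)=\big[Q(x)-\mathcal T_x(g+W_{h+1})\big]_+\in[0,3].$$

**Lemma 4 (Exponential simulation).** *Every estimate satisfies*
$$\mathbb E_{s\sim p}W_1(s)-v_g(\pi)\le\eta+e^4\,\mathbb E^\pi\sum_{h=1}^H\Delta(x_h).$$

This deterministic inequality replaces the law of total variance. The next lemma lets us sum residuals even though the estimates depend on the data.

**Lemma 5 (Profile bound).** *For each level vector $\ell$, cell $x=(s,a,h)$, and label $i$ in a fixed set of size at most $4(K+1)$, let $\phi_{\ell,x,i}$ be a function of a sample. Suppose that it is determined by the tapes at stages after $h$ and satisfies $\mathbb E_xe^{\phi_{\ell,x,i}}\le1$. For a block $q$ of cell $x$, put*
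$$Y_q=\max_{k\le K}\max_i\Big[\sum_{\omega\in q}\phi_{\ell_k,x,i}(\omega)\Big]_+ .$$
*With probability at least $1-\delta/3$, we have $\sum_qY_q\le4ML$.*

Both lemmas are proved in appendix B.

### 5.4 TRANSFER TO DEPLOYED POLICIES

Let $x_{k,h}$ be the cell visited at stage $h$ of episode $k$.

**Lemma 6 (Safe transfer).** *Run algorithm 1 with any planner. Let $\Delta_k$ be $\mathcal H_{k-1}$-measurable functions from cells to $[0,3]$. Suppose that, with probability at least $1-2\delta/3$,*
$$\gamma\big(v^\star-v_r(\rho_k)\big)+\big[\tau-v_d(\rho_k)\big]_+\ \lesssim\ \eta+\mathbb E^{\rho_k}\sum_h\Delta_k(x_h)\quad\text{for all }k, \tag{6}$$
$$\sum_kZ_k\sum_h\Delta_k(x_{k,h})\ \lesssim\ \mathsf B. \tag{7}$$
*Then the conclusion of theorem 2 holds.*

The proof is in appendix C.

*Proof of theorem 2.* Consider the planner of section 4.3. Let $\Delta_k(x)$ be the largest residual at $x$ among the $2(K+1)$ estimates $(\pi^\theta,g,\widetilde Q^{\pi^\theta}_g)$ of episode $k$, where $g\in\{r,d\}$.

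Average lemma 4 over the components of $\rho_k$ and combine it with lemma 3. Both $v^\star-v_r(\rho_k)$ and $\tau-v_d(\rho_k)$ are then at most
$$5\eta+e^4\,\mathbb E^{\rho_k}\sum_h\Delta_k(x_h).$$
Since $\gamma\le1$, this gives (6).

For (7), run the planner on the blocks named by an arbitrary fixed level vector $\ell$. For the label $i=(\theta,g)$ and a cell $x$ at stage $h$, put
$$X=g+\widetilde V^{\pi^\theta}_{g,h+1},\qquad\phi_{\ell,x,i}=\eta(X-\mathcal T_xX).$$
Backward induction computes $X$ from blocks at stages after $h$. Together with (5), this verifies the hypotheses of lemma 5.

Now take $\ell=\ell_k$, and let $q$ be installed at $x$. By (2) and $\mathcal T_xX\ge0$,
$$\widetilde Q_g^{\pi^\theta}(x)-\mathcal T_xX=\frac{m(2-\mathcal T_xX)+\sum_{\omega\in q}(X(\omega)-\mathcal T_xX)}{m+n_q}\le\frac{2m+Y_q/\eta}{m+n_q}.$$
The right side therefore bounds $\Delta_k(x)$. Block $q$ serves at most $\max\{1,2n_q\}\le2(m+n_q)$ candidate visits, so
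$$\sum_kZ_k\sum_h\Delta_k(x_{k,h})\le2\sum_q(2m+Y_q/\eta)\le12Mm\lesssim\mathsf B.$$
Lemmas 3 and 5 fail with total probability at most $2\delta/3$, and lemma 6 finishes the proof for this planner. Appendix D verifies (6) and (7) for the TRAPEZE planner. □

## 6 CONCLUSION

Measuring Bellman errors with the exponential operator removes the variance recursions and weighted profiles from the analysis of safe exploration. It also shows that pseudo-counts suffice for the minimax rate. Two ideas from the earlier proofs remain: counting profiles and certifying a frozen candidate from its own returns. We do not know whether either can be dropped.

## A PROOF OF NEAR-OPTIMISM

*Proof of lemma 3.* Fix $g\in\{r,d\}$. For a cell $x=(s,a,h)$, start the process at $x$, follow $\pi^\star$ afterward, and define
$$U(x)=-\eta^{-1}\log\mathbb E\exp\Big(-\eta\sum_{t\ge h}g(\omega_t)\Big).$$
Define $U_h(s)$ in the same way, with the first action also drawn from $\pi^\star$, and put $U_{H+1}=0$. These numbers are deterministic and lie in $[0,1]$. The Markov property and Jensen's inequality give
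$$\mathbb E_xe^{-\eta(g+U_{h+1})}=e^{-\eta U(x)},\qquad U_h(s)\le\sum_a\pi^\star_h(a\mid s)\,U(s,a,h). \tag{8}$$

By the identity in (8) and Markov's inequality, a block $q$ of cell $x$ satisfies
$$\sum_{\omega\in q}(g+U_{h+1})(\omega)\ge n_qU(x)-m \tag{9}$$
except with probability $e^{-\eta m}=e^{-L}$. Since $2Me^{-L}\le\delta/3$, we may assume (9) for all blocks and both signals.

If $\widetilde V^{\pi^\star}_{g,h+1}\ge U_{h+1}$, then (2) and (9) give
$$\widetilde Q^{\pi^\star}_g(x)\ge\frac{m+n_qU(x)}{m+n_q}\ge U(x),$$
and (8) gives $\widetilde V^{\pi^\star}_{g,h}\ge U_h$. By backward induction this holds at $h=1$. Using $-\log y\ge1-y$, and then $1-e^{-y}\ge y-y^2$ for $y\ge0$, we obtain
$$\widetilde v_g(\pi^\star)\ge\eta^{-1}\mathbb E^{\pi^\star}\big[1-e^{-\eta G}\big]\ge v_g(\pi^\star)-\eta. \tag{10}$$

It remains to pass to the grid. For each policy, $t\widetilde v_r+(1-t)\widetilde v_d$ is $3$-Lipschitz in $t$. Given $t\in[0,1]$, the policy $\pi^\theta$ at the nearest grid point therefore maximizes this quantity to within $3/K\le3\eta$. Comparing it with $\pi^\star$ and using (10) yields
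$$\min_{t\in[0,1]}\max_\rho\Big\{t\big(\widetilde v_r(\rho)-v^\star\big)+(1-t)\big(\widetilde v_d(\rho)-\tau\big)\Big\}\ge-4\eta,$$
where $\rho$ ranges over mixtures of grid policies. This is a finite matrix game, so the minimum and maximum may be exchanged. Hence one mixture makes both differences at least $-4\eta$. It is feasible for (3), and the solution of (3) has at least its model reward. □

## B PROOFS OF THE SIMULATION AND PROFILE LEMMAS

*Proof of lemma 4.* Along a trajectory of $\pi$ with states $s_1,\dots,s_{H+1}$, let
$$\Phi_h=\exp\Big(\eta\sum_{t<h}g(\omega_t)+\eta W_h(s_h)\Big)\le e^4.$$
Given the trajectory up to $x_h$, the conditional mean of $\Phi_{h+1}$ is
$$\Phi_h\exp\big(\eta\mathcal T_{x_h}(g+W_{h+1})-\eta Q(x_h)\big)\ \ge\ \Phi_he^{-\eta\Delta(x_h)}\ \ge\ \Phi_h-e^4\eta\,\Delta(x_h).$$
Taking expectations and summing over $h$ gives
$$\mathbb E^\pi\Phi_1\le\mathbb E^\pi\Phi_{H+1}+e^4\eta\,\mathbb E^\pi\sum_h\Delta(x_h).$$
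Now $\Phi_1\ge1+\eta W_1(s_1)$. Also $\Phi_{H+1}=e^{\eta G}\le1+\eta G+\eta^2$, because $\eta$ and $G$ lie in $[0,1]$. Substitute these bounds and divide by $\eta$. □

*Proof of lemma 5.* A *profile* is a coordinatewise nondecreasing sequence of $K$ level vectors. It is determined by the number of episodes for which each block is installed. Hence there are at most $(K+1)^M$ profiles.

Fix a deterministic profile $I$, and define $Y_q(I)$ by using $I$ in place of $(\ell_k)_{k\le K}$. Condition on the tapes at stages after $h$. This fixes every $Y_q(I)$ at those stages and every function $\phi$ at stage $h$. The stage-$h$ blocks remain independent, and each satisfies
$$e^{Y_q(I)}\le1+\sum_{k,i}\ \prod_{\omega\in q}e^{\phi_{I_k,x,i}(\omega)}.$$
The conditional mean of the right side is at most $1+4K(K+1)\le9K^2$. Integrating out stage $1$, then stage $2$, and so on, we get
$$\mathbb E\exp\sum_qY_q(I)\le(9K^2)^M.$$

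The realized sequence $(\ell_k)$ is one of the profiles. Therefore
$$\mathbb E\exp\sum_qY_q\le\sum_I\mathbb E\exp\sum_qY_q(I)\le(18K^3)^M\le e^{3ML}.$$
By Markov's inequality, $\sum_qY_q>4ML$ has probability at most $e^{-ML}\le\delta/3$. □

## C PROOF OF THE TRANSFER LEMMA

*Proof of lemma 6.* Given the history at the start of segment $\nu$, its candidate utility returns form an initial part of an i.i.d. sequence in $[0,1]$. Hoeffding's inequality bounds the probability that the mean of the first $j$ terms deviates by more than $\beta$ by $2e^{-2j\beta^2}$. For the radius in section 4.4, the failure probability is thus at most $\delta/(6(\nu+1)^2(j+1)^2)$. A radius of $1$ never fails. Summing over $\nu,j\ge1$ shows that, except with probability $\delta/6$, we have $|\bar d_k-v_d(\rho_k)|\le\beta_k$ for all $k$. On this event,
$$[\tau-v_d(\rho_k)]_+\le u_k\le[\tau-v_d(\rho_k)]_++2\beta_k.$$

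By (4), $\gamma(1-\alpha_k)=\alpha_ku_k$. Feasibility follows:
$$v_d(\mu_k)-\tau\ge-\alpha_ku_k+(1-\alpha_k)\gamma=0.$$
The same identity, the bound $v^\star-v_r(\pi_0)\le1$, and (6) give
$$\gamma\big(v^\star-v_r(\mu_k)\big)\le\alpha_k\Big(\gamma\big(v^\star-v_r(\rho_k)\big)+u_k\Big)\lesssim\eta+\alpha_k\Big(\beta_k+\mathbb E^{\rho_k}\sum_h\Delta_k(x_h)\Big). \tag{11}$$

The last term in (11) equals $4H\bar J_k$, where
$$J_k=\frac{Z_k}{4H}\Big(\beta_k+\sum_h\Delta_k(x_{k,h})\Big)\in[0,1],\qquad\bar J_k=\mathbb E[J_k\mid\mathcal H_{k-1}].$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning shows that $\exp\sum_k(\bar J_k/2-J_k)$ has mean at most one. Except with probability $e^{-L}\le\delta/6$, we therefore have
$$\sum_k\bar J_k\le2\sum_kJ_k+2L.$$

If segment $\nu$ contains $N_\nu$ candidate executions, then Cauchy–Schwarz gives
$$\sum_kZ_k\beta_k\lesssim\sum_\nu\sqrt{LN_\nu}\le\sqrt{LMK}\lesssim\mathsf B.$$
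Together with (7), this shows $H\sum_kJ_k\lesssim\mathsf B$. Summing (11) and using (1), we conclude that
$$\frac\gamma H\,\mathrm{Regret}(K)\lesssim\eta K+\mathsf B+HL\lesssim\mathsf B.$$
This is the claimed bound. The total failure probability is at most $2\delta/3+\delta/6+\delta/6=\delta$. □

## D THE ORIGINAL TRAPEZE PLANNER

This appendix is needed only for the second planner in theorem 2. Lemmas 4 to 6 apply unchanged.

### D.1 DEFINITION

We restate the planner of Anonymous (2026) at confidence $\delta/3$, with values divided by $H$. Let $\iota=c_\iota\log(3c_\iota DK/\delta)$ for a universal constant $c_\iota\ge2$, so that $2L\le\iota\lesssim L$.

For a nonempty block $q$, let $\widehat{\mathbb E}_q$ denote the empirical mean, and let $\widehat\sigma_q(W)^2$ be the empirical variance of $W(S')$, with divisor $n_q$. The bonus is
$$B_q(W)=\max\{\epsilon_q\widehat\sigma_q(W),\epsilon_q^2\}+\frac3H\sqrt{\iota/n_q},\qquad\epsilon_q=\frac{20}3\sqrt{\iota/n_q}.$$

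Put $T=\lceil K/D\rceil$, $\lambda_{\max}=2/\gamma$, and $\Lambda=\{0,\lambda_{\max}/T,\dots,\lambda_{\max}\}$. For each $\lambda\in\Lambda$, let $f_\lambda=(r+\lambda d)/(1+\lambda)$ and perform three steps.

1. **Planning.** Starting from $\overline V_{H+1}=0$, compute
$$\overline Q(x)=\min\Big\{\tfrac{H-h+1}H,\ \widehat{\mathbb E}_q(f_\lambda+\overline V_{h+1})+B_q(\overline V_{h+1})\Big\},\qquad\overline V_h(s)=\max_a\overline Q(s,a,h).$$
An empty block gives $\overline Q(x)=(H-h+1)/H$. Let $\pi^\lambda$ be greedy, with fixed tie-breaking, and put $\overline v_\lambda=\mathbb E_{s\sim p}\overline V_1(s)$.

2. **Evaluation.** Evaluate $\pi^\lambda$ in the empirical model without a bonus, replacing an empty block by the sample $(0,0,s_{\rm ref})$ for a fixed state $s_{\rm ref}$. For a signal $g$, call the resulting table $\widehat Q_g$ and the initial value $\widehat v_{g,\lambda}$.

3. **Routing.** Obtain $(\check v_{r,\lambda},\check v_{d,\lambda})$ from $(\widehat v_{r,\lambda},\widehat v_{d,\lambda})$ by adding
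$$\frac{1+\lambda}{\max\{1,\lambda\}}\big[\overline v_\lambda-\widehat v_{f_\lambda,\lambda}\big]_+ \tag{12}$$
to the first coordinate if $\lambda\le1$, and to the second otherwise. Both coordinates lie in $[0,3]$, and $\check v_{r,\lambda}+\lambda\check v_{d,\lambda}\ge(1+\lambda)\overline v_\lambda$.

Finally, put $\lambda_1=0$, $\zeta=\lambda_{\max}/(3\sqrt T)$, and $y_t=\tau-\check v_{d,\lambda_t}$. Obtain $\lambda_{t+1}$ by projecting $\lambda_t+\zeta y_t$ onto $[0,\lambda_{\max}]$ and rounding to the nearest point of $\Lambda$. The candidate is the uniform mixture of $\pi^{\lambda_1},\dots,\pi^{\lambda_T}$.

### D.2 SUMMING THE RESIDUALS

For each $\lambda$, consider the four estimates
$$(\pi^\lambda,f_\lambda,\overline Q)\qquad\text{and}\qquad(\pi^\lambda,g,\widehat Q_g),\quad g\in\{r,\ d,\ 1/H-f_\lambda\}.$$
Let $\Delta_k(x)$ be the largest residual among these $4(T+1)$ estimates in episode $k$.

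Fix a level vector, one estimate, and a cell $x$ at stage $h$. The function $X=g+W_{h+1}$ takes values in $[0,1]$ and depends only on blocks at later stages. Put $\xi=X-\mathcal T_xX\in[-1,1]$ and
$$\phi=\eta\xi/2+\eta^2\xi^2/10.$$
For $|z|\le1$ we have $e^{z^2/10}\le1+z^2/8\le\cosh(z/2)$. Hence $e^\phi\le(1+e^{\eta\xi})/2$, and (5) gives $\mathbb E_xe^\phi\le1$. Lemma 5 therefore applies.

The quadratic term of $\phi$ absorbs the bonus. For a nonempty installed block $q$, we have $\widehat\sigma_q(W_{h+1})\le(\widehat{\mathbb E}_q\xi^2)^{1/2}+1/H$. By the arithmetic–geometric mean inequality,
$$B_q(W_{h+1})\le\epsilon_q(\widehat{\mathbb E}_q\xi^2)^{1/2}+\frac{2\epsilon_q}H+\epsilon_q^2\le\frac\eta5\widehat{\mathbb E}_q\xi^2+\frac\eta{H}+\frac{4\epsilon_q^2}\eta.$$
Each estimate satisfies $Q(x)-\mathcal T_xX\le\widehat{\mathbb E}_q\xi+B_q(W_{h+1})$. Since $\xi+\eta\xi^2/5=2\phi/\eta$, it follows that
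$$\Delta_k(x)\lesssim\frac\eta H+\frac{Y_q+L}{\eta n_q}.$$
Block $q$ serves at most $2n_q$ candidate visits, and the empty blocks contribute at most $D$ in total. On the event of lemma 5, the left side of (7) is thus $\lesssim\eta K+ML/\eta+D\lesssim\mathsf B$.

### D.3 OPTIMISM

We use the monotonicity argument of Zhang et al. (2021). The map
$$W\mapsto\widehat{\mathbb E}_qW+\max\{\epsilon_q\widehat\sigma_q(W),\epsilon_q^2\}$$
is continuous and coordinatewise nondecreasing on $[0,1]^S$. This is clear where $\widehat\sigma_q(W)\le\epsilon_q$. Elsewhere, its derivative in $W(s)$ is the empirical frequency of $s$ times
$$1+\epsilon_q\frac{W(s)-\widehat{\mathbb E}_qW}{\widehat\sigma_q(W)}\ge0.$$

Theorem 4 of Maurer and Pontil (2009) states the following for $n\ge2$ i.i.d. variables in $[0,1]$ with empirical variance $\widehat\sigma^2$ (divisor $n$). Except with probability $2e^{-\iota}$, their expectation exceeds their average by at most
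$$\widehat\sigma\sqrt{\frac{2\iota}{n-1}}+\frac{7\iota}{3(n-1)}.$$
For $n=n_q$, this is at most $0.3\,\epsilon_q\widehat\sigma+0.2\,\epsilon_q^2\le\max\{\epsilon_q\widehat\sigma,\epsilon_q^2\}$. For $n_q=1$, that maximum exceeds one and bounds the deviation trivially.

Apply this to the true optimal value function $V^\lambda_{h+1}$ for the signal $f_\lambda$, and apply Hoeffding's inequality to $f_\lambda$. Except with probability $3M(T+1)e^{-\iota}\le\delta/3$, all nonempty blocks and all $\lambda\in\Lambda$ satisfy
$$\mathbb E_x(f_\lambda+V^\lambda_{h+1})\le\widehat{\mathbb E}_q(f_\lambda+V^\lambda_{h+1})+B_q(V^\lambda_{h+1}).$$
True stage-$h$ values are at most $(H-h+1)/H$, so monotonicity and backward induction give $\overline V_h\ge V_h^\lambda$. In particular,
$$\check v_{r,\lambda}+\lambda\check v_{d,\lambda}\ge(1+\lambda)\,v_{f_\lambda}(\pi^\star)\ge v^\star+\lambda\tau. \tag{13}$$

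### D.4 COMPLETION OF THE PROOF

We follow the projected-gradient calculation of Zinkevich (2003). Fix $\lambda\in[0,\lambda_{\max}]$. Projection does not increase the distance to $\lambda$, and rounding adds at most $\lambda_{\max}^2/T$ to its square. Since $|y_t|\le3$,
$$(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-2\zeta(\lambda-\lambda_t)y_t+2\lambda_{\max}^2/T.$$
By (13), $v^\star-\check v_{r,\lambda_t}\le-\lambda_ty_t$. Summing over $t$ gives
$$\frac1T\sum_t\big(v^\star-\check v_{r,\lambda_t}+\lambda y_t\big)\le\frac{3\lambda_{\max}^2}{2\zeta T}=\frac9{\gamma\sqrt T}\le\frac{9\eta}\gamma.$$
Write $\check v_g=T^{-1}\sum_t\check v_{g,\lambda_t}$. The two choices $\lambda=0$ and $\lambda=1/\gamma$ show that
$$\gamma(v^\star-\check v_r)+[\tau-\check v_d]_+\le9\eta. \tag{14}$$

By lemma 4, each of the four estimates for $\pi^\lambda$ exceeds its true value by at most
$$w_\lambda=\eta+e^4\,\mathbb E^{\pi^\lambda}\sum_h\Delta_k(x_h).$$
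The values of $f_\lambda$ and $1/H-f_\lambda$ sum to one in both the true and the empirical model. The estimate for $1/H-f_\lambda$ thus gives $\widehat v_{f_\lambda,\lambda}\ge v_{f_\lambda}(\pi^\lambda)-w_\lambda$. Hence $\overline v_\lambda-\widehat v_{f_\lambda,\lambda}\le2w_\lambda$, and (12) is at most $4w_\lambda$. Consequently,
$$\check v_{g,\lambda}-v_g(\pi^\lambda)\le5w_\lambda\qquad\text{for }g\in\{r,d\}.$$
Averaging over $\lambda_1,\dots,\lambda_T$ and substituting in (14) proves (6). The events of sections D.2 and D.3 fail with total probability at most $2\delta/3$, so lemma 6 proves theorem 2 for TRAPEZE. □
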